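# How Orthogonal Must the Weights Be? Sharp Thresholds for Batch Normalization at Unlimited Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Meterez et al. (2023) proved that a linear multi-layer perceptron (MLP) with batch normalization and random orthogonal weights avoids rank collapse and gradient explosion at every depth. Their proof requires exactly orthogonal weights. We determine how far this hypothesis can be relaxed. We consider isotropic weights of large width $d$, whose defect $\Delta=\|W^\top W-I\|_F^2$ is spread across their singular values. For $\Delta<2$, both conclusions survive at every depth. For $\Delta>2$, only a fraction $2/(1+\sqrt{\Delta-1})$ of the singular values of the representations survives. Gradients have a different threshold: their growth rate per layer is $o(1/d)$ up to $\Delta=58/9$, and an explicit positive multiple of $1/d$ beyond it.

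## 1 Introduction

How much imperfection can the weights of an arbitrarily deep network tolerate? Depth brings two familiar failures at initialization: representations lose rank, and gradients grow exponentially. Batch normalization (BN; Ioffe and Szegedy, 2015) counters the first (Daneshmand et al., 2020), but with Gaussian weights it causes the second (Yang et al., 2019).

Meterez et al. (2023) showed that both can be avoided. They study a linear MLP with BN, Haar orthogonal weights, and batch size equal to the width. They bound its gradients by summing the log-norms of the layer Jacobians, and the sum converges because the representations approach exact orthogonality. Any fixed defect in the weights breaks this argument, and one might expect a defect repeated in every layer to compound. We therefore ask:

> *How far from orthogonal can the weights be before the network loses rank or its gradients explode?*

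**Contributions.** We find two sharp thresholds for the defect $\Delta$. At large width $d$, the behavior in the depth $L$ is as follows.

| Defect | Representations | Expected log squared gradient norm |
|---|---|---|
| $\Delta<2$ | bounded isometry gap | bounded in $L$ |
| $2<\Delta\le 58/9$ | partial rank collapse | slope $o(1/d)$ |
| $\Delta>58/9$ | partial rank collapse | slope $(\Lambda(\Delta)+o(1))/d$, with $\Lambda(\Delta)>0$ |

Thus the construction of Meterez et al. extends to a Frobenius radius that does not shrink with the width. The radius $\sqrt2$ is the largest that preserves both of their conclusions.

## 2 Related work

**Gradients under batch normalization.** The closest work is Meterez et al. (2023), which treats exactly orthogonal weights. Yang et al. (2019) derive gradient explosion in a mean-field theory with fixed batch size and infinite width. Labatie (2019) relates growing sensitivity to low effective rank. Soleymani et al. (2026) construct normalized networks with exponentially large worst-case sensitivity. We know of no earlier threshold for the weight defect.

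**Signal propagation.** Daneshmand et al. (2020, 2021) study rank and approximate orthogonality under BN, and Joudaki et al. (2023) introduce the isometry gap. For networks without normalization, Saxe et al. (2013) and Pennington et al. (2017) study orthogonal initialization, and Schoenholz et al. (2017) study a transition between order and chaos.

**Techniques.** Following resolvents along characteristics goes back to Pastur (1972); see also von Soosten and Warzel (2019). Wishart-type stationary laws occur in matrix Kesten recursions (Gautié et al., 2021). Detherage and Shah (2025) use an inverse-trace potential for randomized orthogonalization. Our length functional is a form of the relative entropy method of Michel et al. (2005).

## 3 Main results

We use the network and the BN operator of Meterez et al.:
$$X_{\ell+1}=\mathrm{BN}(W_\ell X_\ell),\qquad \mathrm{BN}(X)=\mathrm{diag}(XX^\top)^{-1/2}X .$$
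The input $X_0\in\mathbb R^{d\times d}$ is any invertible matrix. The weights are
$$W_\ell=O_\ell(I+Z_\ell)^{1/2},\qquad Z_\ell=V_\ell^\top\Xi V_\ell ,$$
where all $O_\ell,V_\ell$ are independent Haar orthogonal matrices. The deterministic diagonal matrix $\Xi=\Xi_d$ satisfies
$$\operatorname{Tr}\Xi=0,\qquad \|\Xi\|\le C_0/\sqrt d,\qquad \|\Xi\|_F^2\to\Delta\quad(d\to\infty).$$
So the weights have prescribed singular values and uniformly random singular vectors. The trace condition only fixes a scale that BN ignores.

We write $a_{d,L}\rightsquigarrow a$ if $\lim_{d\to\infty}\limsup_{L\to\infty}|a_{d,L}-a|=0$. Depth tends to infinity first, at finite width. Put
$$\alpha=1\quad(\Delta\le2),\qquad \alpha=\frac{2}{1+\sqrt{\Delta-1}}\quad(\Delta\ge2).$$

### 3.1 Tracking signal propagation via the spectrum

Let $\mu_\ell$ be the empirical eigenvalue distribution of $X_\ell X_\ell^\top$. For $\ell\ge1$, the isometry gap is $\phi(X_\ell)=-\frac1d\log\det(X_\ell X_\ell^\top)$.

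For $\Delta\le2$, let $\mu_\Delta$ be the Marchenko–Pastur law with mean $1$ and variance $\Delta/2$. For $\Delta>2$, let $\mu_\Delta$ put mass $1-\alpha$ at zero and mass $\alpha$ on the law with mean $1$ and variance $1$, dilated by $1/\alpha$.

**Theorem 1.** *With $\mathrm{dist}$ the Lévy distance, $\frac1L\sum_{\ell<L}\mathbb E\,\mathrm{dist}(\mu_\ell,\mu_\Delta)\rightsquigarrow0$. Moreover,*
$$\limsup_{L\to\infty}\mathbb E\,\phi(X_L)\le\log\frac2{2-\Delta}+o(1)\qquad(\Delta<2),$$
$$\frac dL\,\mathbb E\,\phi(X_L)\rightsquigarrow\tfrac12\big(\sqrt{\Delta-1}-1\big)^2\qquad(\Delta>2).$$

*Proof idea.* On the scale of $d$ layers, the spectrum follows a deterministic flow. We encode it as a planar curve whose length decreases unless the curve is straight. Straight curves form a one-parameter family of equilibria, and a determinant bound selects $\mu_\Delta$.

### 3.2 Bounded gradients without orthogonalization

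We take the loss $\mathcal L=\frac12\|O_LX_L-X^\star\|_F^2$, with a Haar read-out $O_L$ and any invertible target $X^\star$. Our upper bounds also hold for every Lipschitz loss.

**Theorem 2.** *If $\Delta<2$ and $d$ is sufficiently large, then*
$$\sup_{L}\ \max_{\ell<L}\ \mathbb E\log\|\nabla_{W_\ell}\mathcal L\|<\infty .$$

When $\Delta>0$, Theorem 1 shows that the representations do not become orthogonal. Orthogonalization is therefore unnecessary for bounded gradients.

### 3.3 The onset of gradient explosion

Set $\Lambda(\Delta)=0$ for $\Delta\le58/9$. For $\Delta>58/9$, let $\Lambda(\Delta)$ be the unique positive solution of
$$\int_0^1\Big[1+x+\frac\alpha2(1-6x+x^2)\Big]\exp\Big(-\frac{\Lambda\alpha x}{2(1-x)}\Big)\,dx=1. \tag{1}$$
At $\Lambda=0$ the integral equals $\frac32-\frac56\alpha$. This exceeds $1$ exactly when $\alpha<3/5$, that is, when $\Delta>58/9$.

**Theorem 3.** *For every $\Delta\ge0$,*
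$$\frac dL\,\mathbb E\log\|\nabla_{W_0}\mathcal L\|^2\rightsquigarrow\Lambda(\Delta).$$
*In particular, for $\Delta>58/9$ gradients explode exponentially at every sufficiently large finite width.*

*Proof idea of Theorems 2 and 3.* BN damps a perturbation of the Gram matrix. The perturbation also changes the normalizing constants, and this creates new perturbations. Its squared norm consequently satisfies a renewal equation $y=k*y$. The total mass of $k$ is at most $3/4$ for $\Delta<2$, and equals $\frac32-\frac56\alpha$ for $\Delta\ge2$.

## 4 Implications for initialization

The isometry gap of our weights is $(\Delta+o(1))/(2d)$. In terms of this quantity, which Meterez et al. monitor during training, the thresholds are asymptotically $1/d$ and $29/(9d)$. The first corresponds to singular values with standard deviation $1/\sqrt{2d}$. Our theorems concern independent isotropic weights, so they do not directly cover trained networks.

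## 5 Discussion

Rank loss and gradient explosion are separate transitions: two fifths of the spectrum must collapse before gradients grow on the scale of $d$ layers. For $2\le\Delta\le58/9$ we prove only that the growth rate is $o(1/d)$, and boundedness remains open. The proofs also give no explicit minimum width or constant in Theorem 2.

## Contents of the appendix

- Appendix A analyzes one layer.
- Appendix B shows that the spectrum is bounded at almost all layers.
- Appendix C derives the limiting equations.
- Appendices D and E solve them for the spectrum and for perturbations.
- Appendix F passes to unlimited depth and proves the theorems.

Write $\tau=\operatorname{Tr}/d$, and $\|\cdot\|$ for the operator norm. The width $d$ is large. Constants $c,C,K$ depend only on $\Delta$ and $C_0$, while $C_d$ may depend on everything except the depth and layer indices. An event is *negligible* if its conditional probability is $O(d^{-j})$ for every $j$.

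## A One layer

Let $G=XX^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and scale the input so that $\tau(G)=1$. Put $S=G-I$ and $v=\tau(S^2)$. With $w_i$ the rows of $O$, define
$$\mathcal D_A=\sum_i(w_i^\top Aw_i)\,w_iw_i^\top .$$
A layer consists of two *half-steps* $X'=M^{-1/2}X$, each preserving $\tau(G)=1$:
$$\text{stretching: }M=(1+\tau(ZG))(I+Z)^{-1},\qquad \text{normalizing: }M=\mathcal D_G .$$
They are followed by the rotation $O$, which affects neither our statistics nor their future law.

We also follow a perturbation $\dot X$ for which $B=\dot XX^\top+X\dot X^\top$ is traceless, and write $y=\|B\|_F^2$. Differentiation gives
$$\dot X'=M^{-1/2}(\dot X-HX),\qquad B'=M^{-1/2}\tilde BM^{-1/2},\qquad \tilde B=B-HG-GH. \tag{2}$$
Here $H=\frac{\tau(ZB)}{2(1+\tau(ZG))}I$ when stretching, and $H=\frac12\mathcal D_BM^{-1}$ when normalizing. A *passive vector* evolves by $\xi'=M^{-1/2}\xi$.

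**Lemma A.1 (Haar moments).** *Let $B_1,B_2$ be symmetric and traceless. For arbitrary $A_1,A_2$, put $a_i=\tau(A_i)$ and $A_i^\circ=A_i-a_iI$. Let $\mathsf P$ be the product of the four Frobenius norms. Then:*

*(a) Both $w_i^\top A_1^\circ w_j$ and $\operatorname{Tr}(A_1Z)$ have $L^p$ norm at most $C_p\|A_1\|_F/d$.*

*(b) $\mathbb E\mathcal D_{B_1}=\frac{2B_1}{d+2}$, and $\operatorname{Var}\operatorname{Tr}(A_1\mathcal D_{B_1})\le Cd^{-3}\|A_1\|_F^2\|B_1\|_F^2$.*

*(c) Up to $O(d^{-3}\mathsf P)$, the expectation $\mathbb E\operatorname{Tr}(A_1\mathcal D_{B_1}A_2\mathcal D_{B_2})$ equals*
$$\frac{2a_1a_2}{d}\operatorname{Tr}(B_1B_2)+\frac4{d^2}\operatorname{Tr}\big[(a_1A_2^\circ+a_2A_1^\circ)(B_1B_2+B_2B_1)+A_1^\circ B_1A_2^\circ B_2\big].$$

*(d) $\mathbb EZ=0$, and $\mathbb E\operatorname{Tr}(A_1ZA_2Z)=a_1a_2\|\Xi\|_F^2+O(d^{-2}\|A_1\|_F\|A_2\|_F)$.*

*Proof.* For $i=j$ in (a), write a Gaussian vector as $|z|w_i$ and use the moments of Gaussian quadratic forms. For $i\ne j$, condition on $w_i$. An $l$-Lipschitz function on $SO(d)$ has centered $L^p$ norm at most $C_pl/\sqrt d$ (Meckes, 2019, Theorem 5.17). Applying this with $l=2\|\Xi\|\|A_1\|_F$ bounds $\operatorname{Tr}(A_1Z)$.

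Wick's formula gives, for a uniform unit vector $w$,
$$\mathbb E(w^\top B_1w)ww^\top=\frac{2B_1}{d(d+2)},$$
$$\mathbb E(w^\top A^\circ w)(w^\top B_1w)(w^\top B_2w)=\frac{4\operatorname{Tr}A^\circ(B_1B_2+B_2B_1)}{d(d+2)(d+4)}.$$
These give the mean in (b) and the terms of (c) that contain some $a_i$.

The remaining quantities in (b) and (c) are sums over $i,j$ of products of four traceless bilinear forms in $w_i,w_j$. By (a), the terms with $i=j$ total $O(d^{-3}\mathsf P)$.

For $i\ne j$, replace $w_j$ by $\sqrt{1-t^2}\,w_j+tw_i$, where $t$ is a coordinate of an independent uniform unit vector. The two vectors become independent. By (a), each coefficient in the multilinear expansion has $L^1$ norm $O(d^{-4}\mathsf P)$. Odd powers of $t$ average to zero and $\mathbb Et^2=1/d$, so the replacement costs $O(d^{-5}\mathsf P)$ per pair. For independent vectors, the covariances in (b) vanish, and the first Wick identity gives the last term of (c).

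For (d), the value of $\mathbb E(VA_1^\circ V^\top)_{ij}(VA_2^\circ V^\top)_{ji}$ depends only on whether $i=j$. Bound it by (a), and use $\sum_{i\ne j}\Xi_{ii}\Xi_{jj}=-\|\Xi\|_F^2$. ∎

Put $\epsilon=d^{-0.49}$, $E=M-I$ and $F=\mathcal D_B$. If $v\le K$, part (a) shows that the following *typical* estimates hold outside a negligible event:
$$\begin{aligned}
&\text{stretching:}&&E=-Z+Z^2+O(\epsilon^3),\quad \|\tilde B-B\|_F\le\epsilon^3\sqrt y;\\
&\text{normalizing:}&&E=\mathcal D_S,\quad\|E\|\le\epsilon,\quad\|F\|_F\le\epsilon\sqrt y .
\end{aligned}\tag{3}$$
The Taylor terms below have polynomially bounded relative size. Restricting them to (3) therefore has a negligible effect on their expectations.

**Lemma A.2 (Arbitrary states).** *If $B\ne0$, then in either half-step $\log\|M^{\pm1}\|$ and $\log(y'/y)$ have $L^4$ norm at most $C\log(d+1/\lambda_2)$.*

*Proof.* When stretching, $\|M^{\pm1}\|\le2$ and $\sqrt{y/d}\le\|\tilde B\|_F\le Cd\sqrt y$. The lower bound holds because $B$ is traceless and $\|G\|_F\le d$.

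When normalizing, the eigenvalues $g_i=w_i^\top Gw_i$ of $M$ satisfy $\langle w_i,e_1\rangle^2\le g_i\le d$, where $(e_a)$ is an eigenbasis of $G$. This controls $\log\|M^{\pm1}\|$, and (2) gives $\sqrt{y'}\le2d\|M^{-1}\|^2\sqrt y$.

For the lower bound, $\sqrt{y'}\ge|w_1^\top B'w_2|=|\mathsf N|/(2(g_1g_2)^{3/2})$, where
$$\mathsf N=2g_1g_2\,w_1^\top Bw_2-(w_1^\top Gw_2)(g_2\,w_1^\top Bw_1+g_1\,w_2^\top Bw_2).$$
Let $s=\sup|\mathsf N|$ over orthonormal pairs. Choose $w_1\in\{e_1,(e_1+e_a)/\sqrt2\}$ and $w_2\in\{e_2,(e_2+e_b)/\sqrt2\}$, with distinct $a,b>2$. These choices bound every off-diagonal entry of $B$ by $Cs/\lambda_2$.

The pair $(e_1\pm e_a)/\sqrt2$ gives $|\lambda_aB_{11}-\lambda_1B_{aa}|\le2s$. Summing over $a$ yields $|B_{11}|\le2s$, and then $|B_{aa}|\le4s$. Hence $s\ge c\min(1,\lambda_2)\sqrt y/d$.

Generate $w_1,w_2$ by normalizing $z_1$ and $|z_1|^2z_2-\langle z_1,z_2\rangle z_1$, with $z_1,z_2$ standard Gaussian. Evaluating $\mathsf N$ at the unnormalized vectors gives a polynomial $f$ of degree $12$, and $|\mathsf N|\ge|f|/(|z_1|^9|z_2|^3)$. Cauchy–Schwarz in the Hermite expansion gives $\|f\|_{L^2}\ge cd^{-6}s$. The Carbery–Wright inequality for degree $12$, namely $\Pr(|f|\le t\|f\|_{L^2})\le Ct^{1/12}$, finishes the proof. ∎

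## B Conditioning in depth

For $r\le d$, define
$$\Phi^{(r)}=\frac1d\sum_{j\le r}\lambda_j^{-1},\qquad \mathcal V^{(r)}=\frac1d\sum_{j\le r}\log\lambda_j .$$
Then $-\Phi^{(r)}\le\mathcal V^{(r)}\le1$. Let $P$ contain the top $r$ eigenvectors, and put $\Pi=PP^\top$. Since $G\succeq\Pi G\Pi$, eigenvalue monotonicity and Jensen's inequality give
$$\begin{aligned}
d\,\Phi^{(r)\prime}&\le\operatorname{Tr}\big[(P^\top GP)^{-1}(P^\top M^{-1}P)^{-1}\big],\\
d(\mathcal V^{(r)\prime}-\mathcal V^{(r)})&\ge\log\det(P^\top M^{-1}P)\ge-\operatorname{Tr}(\Pi\log M).
\end{aligned}\tag{4}$$
Fix $r_0=d$ if $\Delta<2$, and $r_0=\lfloor d/\Delta\rfloor$ otherwise. Write $\Phi=\Phi^{(r_0)}$.

**Lemma B.1.** *From every state, over a full layer,*
$$\mathbb E\Phi'\le\Big(1-\frac{2-\Delta r_0/d-o(1)}d\Big)\Phi+\frac2d .$$
*If $r/d$ is bounded below, then also $d\,\mathbb E(\mathcal V^{(r)\prime}-\mathcal V^{(r)})\ge cv-C$.*

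*Proof.* When stretching, expand $(I+P^\top ZP)^{-1}$ to second order in (4). The scalar $\tau(ZG)$ has mean zero and $L^2$ norm $O(1/d)$. Lemma A.1(d) then gives $\mathbb E\Phi'\le(1+\Delta r_0/d^2+o(1/d))\Phi$. When normalizing, $(P^\top M^{-1}P)^{-1}\preceq P^\top MP$, so Lemma A.1(b) gives $\mathbb E\Phi'\le(d\Phi+2)/(d+2)$.

For the second claim, stretching contributes at least $-\|\Xi\|_F^2$ and changes $1+v$ by at most a factor of two. For normalizing, use $-\log g\ge1-g+(\sqrt g-1)^2$. With $g=w^\top Gw$ and $\beta=w^\top\Pi w$, the contribution is at least $-2+d\,\mathbb E[\beta(\sqrt g-1)^2]$.

All fixed moments of $g$ and $1/\beta$ are bounded. Cauchy–Schwarz and Lemma A.1(a) therefore give
$$\Big(\frac{2v}{d+2}\Big)^2\le\mathbb E[\beta(\sqrt g-1)^2]\;\mathbb E\frac{(g-1)^2(\sqrt g+1)^2}{\beta}\le\frac{Cv}d\,\mathbb E[\beta(\sqrt g-1)^2].\qquad∎$$

Call $G$ *good* if $\|G\|\le K$ and, when $\Delta<2$, also $\|G^{-1}\|\le K$. Set $N=d^{20}$.

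**Lemma B.2.** *For a suitable $K$, if $\Phi(G_0)\le d^{12}$, the expected number of layers up to $2N$ that are not good is $O(d^{13})$.*

*Proof.* **Entrance.** By Lemma B.1, the nonnegative quantity $d(\Phi-\mathcal V^{(r_0)}+1)$ has drift at most $-1$ unless $\Phi+\tau(G^2)\le K_0$. This set is therefore reached in expected time $O(d^{13})$. Restart the clock there.

**Moment drifts.** Suppose $v$ is bounded and $p\le p_*=\lceil\log d\rceil$. For $J=G$ or $G^{-1}$, put $\tau_p=\tau(J^p)$. In a half-step, $\operatorname{Tr}J'^p=\operatorname{Tr}(J(I+U))^p$, where $U=M^{-1}-I$ or $M-I$, respectively. Hölder's inequality gives
$$\operatorname{Tr}J'^p=\operatorname{Tr}J^p+p\operatorname{Tr}(J^pU)+\frac p2\sum_{j=1}^{p-1}\operatorname{Tr}(J^jUJ^{p-j}U)+O(p^3\epsilon^3\operatorname{Tr}J^p).$$

Apply Lemma A.1. Every correction to the leading terms of (c) and (d) is $O(d^{-1/2}\tau(J^p(I+G)))$, because
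$$S^2\preceq C\sqrt d\,(I+G),\qquad \tau_i\tau_j\le\tau_{i+j},\qquad \|J^j\|_F\|J^{p-j}\|_F\le d^{3/2}\tau_p .$$
Stretching changes each $\tau_p$ by a factor $1+O(p/\sqrt d)$, so both half-steps can be evaluated at the initial state. With $\gamma=\|\Xi\|_F^2+2v$, the mean typical increment of $\tau_p$ over a layer is $p/d$ times
$$\begin{aligned}
&2\tau_2\tau_p-2\tau_{p+1}+\tfrac\gamma2\textstyle\sum_{j=1}^{p-1}\tau_j\tau_{p-j}+o(\tau_p+\tau_{p+1})&&(J=G),\\
&2\tau_{p-1}-(2-\Delta)\tau_p+\tfrac\gamma2\textstyle\sum_{j=1}^{p-1}\tau_j\tau_{p-j}+o(\tau_p+\tau_{p-1})&&(J=G^{-1}).
\end{aligned}\tag{5}$$
Each half-step increment has size $O(p\epsilon\tau_p)$. By Lemma A.1(a,b), its conditional standard deviation is $O(p^2\epsilon^2\tau_p)$. The upper bounds for $\Phi'-\Phi$ used in Lemma B.1 satisfy the same relative estimates.

**A barrier principle.** Suppose a process $\Theta$ starts at most at $1$. While $\Theta\le2$, suppose each typical half-step raises it by at most a variable of size $d^{-1/3}$ and conditional variance at most $d^{-3/2}$. When $\Theta\ge1$, suppose the two conditional means have upper bounds, known at the start of the layer, whose sum is at most $-c/d$.

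Then $\exp(d^{1/4}\Theta)$, killed at atypical steps, has nonpositive drift on $[1,2]$. By Markov's inequality, exceeding $2$ within $2N$ layers is negligible. This remains true for stopped processes.

**Second moment.** Apply this principle jointly to $\Phi/K_1$ and $\tau(G^2)/K_2$, with $K_0\ll K_1\ll K_2$, stopping when either exceeds $2$. Lemma B.1 supplies the first drift. For the second, (5) gives $[-4(\tau_3-\tau_2^2)+\gamma+o(\tau_3)]/d$, and Cauchy–Schwarz gives
$$\tau_3-\tau_2^2=\tau\big(G(G-\tau_2I)^2\big)\ge(r_0\tau_2/d-1)^2/\Phi$$
for $\tau_2\ge K_2$. Hence both quantities stay bounded.

**Operator norms.** Both lines of (5), the second when $\Delta<2$, are now at most
$$C\tau_{p-1}-\sigma\tau_p+C\sum_j\tau_j\tau_{p-j}$$
for some $\sigma>0$. Put $\Theta=\sum_{p=1}^{p_*}\tau_p\rho^{-p}$ and $\Theta_1=\sum_{p=1}^{p_*}p\tau_p\rho^{-p}$. The drift of $\Theta$, multiplied by $d$, is at most
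$$C(1+2\Theta_1)/\rho-\sigma\Theta_1+2C\Theta\Theta_1 .$$
Let $\theta=\sigma/(16C)$. For $\Theta\in[\theta,2\theta]$, this is at most $-\sigma\Theta_1/2$ once $\rho$ exceeds a constant $\rho_*$.

Start with $\rho=d^2$, so that $\Theta\le\theta$. Multiply $\rho$ by $e^{-\sigma/(4d)}$ at each layer until it reaches $\rho_*$. This adds only $(1+o(1))\sigma\Theta_1/(4d)$ to the drift, so the barrier principle applies to $\Theta/\theta$. After $O(d\log d)$ layers, $\|J\|^{p_*}\le2\theta d\rho_*^{p_*}$, and thus $\|J\|\le K$. ∎

## C Limiting equations

Take any sequence of initial states with $d\to\infty$, $\Phi\le d^{12}$, $B\ne0$ and $\xi\ne0$. For a process $Q$, define
$$\mathrm{rate}(Q)=\frac dN\,\mathbb E(Q_N-Q_0).$$
Choose $\ell_0$ uniformly below $N$. In Appendices C–E, time $t\in\mathbb R$ denotes layer $\ell_0+\lfloor td\rfloor$. Scale $B$ and $\xi$ to have norm one at $t=0$.

Write $B_1=B$. At $t=0$, start a second solution $B_2$ of (2) from the off-diagonal part of $B_1$ in an eigenbasis of $G$. We track the measures
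$$\mu(f)=\tau f(G),\qquad h_i(f)=\frac{\operatorname{Tr}(B_if(G))}{\sqrt d},\qquad Y_{ij}(f,g)=\operatorname{Tr}(B_if(G)B_jg(G)),$$
together with $\xi^\top f(G)\xi$. Put $y_{ij}=Y_{ij}(1,1)$ and $y_c=\|GB-BG\|_F^2$.

For $u\ge0$, let $R=R_u=(1+u\lambda)^{-1}$, and define
$$\pi=\mu(\lambda R),\qquad \nu=u\pi=1-\mu(R),\qquad \omega=\pi(1-\nu),$$
$$q_v(x)=1-x+\tfrac\Delta4x^2-v\big(x-\tfrac12x^2\big),\qquad b=-q_v'(\nu),\qquad \kappa=2+2ub .$$

**Lemma C.1.** *Along a subsequence, these processes converge in law, locally uniformly, to continuous limits. The limit $\mu_t$ is stationary. The processes $\log y$ and $\log|\xi|^2$ are $C$-Lipschitz with stationary increments, and their rates converge to their mean increments over unit time. Furthermore,*
$$\partial_t\pi=2b\,\partial_u\nu+2\partial_u\pi,\qquad \partial_t(\xi^\top R\xi)=2\xi^\top(b-G)R^2\xi, \tag{6}$$
$$\partial_th_i(R^2)=h_i(\partial_u(\kappa R^2))+4h_i(\lambda)(1-\nu)\partial_u\nu, \tag{7}$$
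$$\partial_tY_{ij}(R^2,R^2)=2Y_{ij}(\partial_u(\kappa R^2),R^2)+y_{ij}\big[\mu(R^2)\mu(\lambda^2R^2)+\mu(\lambda R^2)^2\big]+\mathcal X_{ij}. \tag{8}$$
*Here $\mathcal X_{ij}=0$ whenever $h_i=0$ or $h_j=0$. If $\Delta>0$, then $y_{22}(0)>0$ almost surely.*

*Proof.* **Convergence.** Each statistic is a trace with two factors controlled in Frobenius norm, chosen from $B_i$, $\xi$ and $I/\sqrt d$. At good states, all other factors have bounded operator norm. Normalize the two special factors, take polynomial or resolvent test functions, and expand to second order using (3). The remainder is $O(\epsilon^3)=o(1/d)$.

For noise factors $E_1,E_2\in\{Z,\mathcal D_S,\mathcal D_{B_i}\}$ from the same half-step, Lemma A.1 gives
$$\mathbb E\operatorname{Tr}(A_1E_1A_2E_2)=\tau(A_1)\tau(A_2)\,\mathbb E\operatorname{Tr}(E_1E_2)+O(d^{-3/2}). \tag{9}$$
Indeed, $\mathsf P\le Cd^{3/2}$, and the second term of (c) is $O(d^{-2})$ by Hölder's inequality.

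The increments thus have conditional mean $O(1/d)$ and variance $O(\epsilon^4)=o(1/d)$. The same holds for $\log y_{ii}$ and $\log|\xi|^2$. Martingale parts vanish over $O(d)$ layers, which gives tightness and Lipschitz limits.

By Lemma B.2, a uniformly chosen step is atypical or not good with probability $O(d^{-7})$. By Lemmas A.2 and B.1, such steps contribute $o(1)$ to the rates. Stationarity follows from the uniform choice of $\ell_0$.

**Drifts.** Put $\hat f=M^{-1/2}f(G')M^{-1/2}$. The updated statistics are
$$\pi'=\tau(G\hat R),\qquad \xi^\top\hat R\xi,\qquad \operatorname{Tr}(\tilde B_i\hat f)/\sqrt d,\qquad \operatorname{Tr}(\tilde B_i\hat f\tilde B_j\hat f),$$
where
$$\hat R=(M+uG)^{-1}=R-RER+RERER+O(\epsilon^3).$$
Summed over both half-steps, the mean of $E$ is $(2S+\Delta I)/d$ and the mean of $\operatorname{Tr}E^2$ is $\Delta+2v$, to leading order. By (9), the terms within one factor $\hat R$ contribute $2(b-G)R^2/d$. This proves (6).

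When normalizing,
$$\tilde B=B-\tfrac12(FG+GF)+\tfrac12(FEG+GFE)+O(\epsilon^3).$$
The mean of $F$ adds $-2\lambda f/d$ to each test function in $h_i$ and $Y_{ij}$. Since $R^2=\partial_u(uR)$, the combined drift of the test function $R^2$ is
$$\partial_u\big[2u(b-\lambda)R^2-2u\lambda R\big]=\partial_u(\kappa R^2).$$

In $h_i(R)$, the terms pairing $F$ with $E$ give $2h_i(\lambda)\pi(2-\nu)$. Multiplying by $u$ and differentiating proves (7).

In $Y_{ij}$, pairing $\mathcal D_{B_i}$ with $\mathcal D_{B_j}$ gives the middle term of (8). The remaining pairs consist of two $E$'s in different factors, or one $E$ and one $F$. By (9), each contributes a multiple of a product $h_i(f)h_j(g)$. Their sum is $\mathcal X_{ij}$.

**The off-diagonal part.** Expand the updated commutator as $\mathcal C+\mathcal C_1+\mathcal C_2$, by order in the noise. By (9) and Lemma A.1(b), $\mathbb E\langle\mathcal C,\mathcal C_1+\mathcal C_2\rangle=O(\sqrt{yy_c}/d)$. When stretching,
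$$\mathcal C_1=GZB-BZG+\tfrac12(Z\mathcal C+\mathcal CZ),$$
$$\mathbb E\|GZB-BZG\|_F^2=2\Delta\big[\tau(G^2)\tau(B^2)-\tau(GB)^2\big]+o(y/d).$$
As $B$ is traceless, $\tau(GB)^2\le v\,\tau(B^2)$, so the bracket is at least $y/d$. In the limit,
$$\partial_ty_c\ge2\Delta y-C\sqrt{yy_c}.$$
A nonnegative function on $\mathbb R$ cannot be strictly increasing through a zero. Hence $0<y_c(0)\le K^2y_{22}(0)$. ∎

## D The stationary spectrum

Let $v_*=\Delta/2$ for $\Delta\le2$, and $v_*=\sqrt{\Delta-1}$ otherwise. Then $q=q_{v_*}$ is
$$q(x)=(1-x)(1-\Delta x/2)\quad(\Delta\le2),\qquad q(x)=(1-x/\alpha)^2\quad(\Delta\ge2).$$
In both cases $q\ge0$ on $[0,1]$ and $q(\alpha)=0$. The identity $\pi=q(\nu)$ is the Marchenko–Pastur equation characterizing $\mu_\Delta$. Write $\mathcal V=\mathcal V^{(\lfloor\alpha d\rfloor)}$.

**Lemma D.1.** *We have $\liminf\mathrm{rate}(\mathcal V)\ge0$. If $\mathrm{rate}(\mathcal V)\to0$, then $\mu_t=\mu_\Delta$ almost surely, and $\mathrm{rate}(\phi)\to\Delta/2-v_*$.*

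*Proof.* Consider the planar curve
$$\Gamma(u)=\big(\nu-\tfrac12\nu^2,\ \pi+\nu-\tfrac\Delta4\nu^2\big),\qquad T=\partial_u\Gamma .$$
Its tangent $T$ never vanishes, and $T(0)=(1,-v)$. Its length is bounded, because $\pi$ and $\nu$ are monotone with values in $[0,1]$.

Equation (6) can be rewritten as $\partial_t\nu=\kappa\partial_u\nu-2\pi$ and $\partial_t\pi=\kappa\partial_u\pi+2b\pi$. Therefore $\partial_t\Gamma=\kappa T-2\omega T(0)$. Since $\omega$ decreases strictly from $1$ to $0$,
$$\partial_t|T|=\partial_u(\kappa|T|)+2|\partial_u\omega|\,\langle T(0),T/|T|\rangle .$$

The left side has mean zero by stationarity. Integrate over $[0,U]$. We have $|\kappa|\le C(1+u)$ and $\int\mathbb E|T|\,du<\infty$, so the boundary term at $U$ vanishes along some sequence $U\to\infty$. This leaves
$$\mathbb E\int_0^\infty|\partial_u\omega|\,\big(|T(0)|-\langle T(0),T/|T|\rangle\big)\,du=0 .$$
Thus $\Gamma$ is almost surely straight, which means $\pi=q_v(\nu)$. Letting $u\to\infty$ shows that $q_v$ has a zero in $(0,1]$. Since $q_v$ is strictly decreasing in $v$ there, $v\ge v_*$ almost surely.

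Next, at typical steps from good states,
$$\log\det(P^\top M^{-1}P)=-\operatorname{Tr}(\Pi E)+\operatorname{Tr}(\Pi E^2)-\tfrac12\operatorname{Tr}(\Pi E\Pi E)+o(1).$$
With $x=r/d$, its mean over a layer is, by (9),
$$-2(\tau(\Pi G)-x)-\Delta x+(\Delta+2v)(x-x^2/2)+o(1)\ge-2q_v(x)+o(1).$$
Other steps contribute $o(1)$ to the rate, as in Lemma C.1. By (4), along the chosen subsequence,
$$\liminf\mathrm{rate}(\mathcal V)\ge(2\alpha-\alpha^2)\,\mathbb E(v-v_*)\ge0 .$$
If the rate tends to zero, then $v=v_*$ and $\mu_t=\mu_\Delta$. For $r=d$ the computation is an equality, which gives $\mathrm{rate}(\phi)\to2q(1)=\Delta/2-v_*$. ∎

## E Growth of perturbations

**Lemma E.1.** *Suppose $\mathrm{rate}(\mathcal V)\to0$. Then:*

- *if $\Delta<2$, $\limsup\mathrm{rate}(\log y)\le-c$;*
- *if $\Delta\ge2$, $\limsup\mathrm{rate}(\log y)\le\Lambda$ and $\limsup\mathrm{rate}(\log|\xi|^2)\le0$;*
- *if $\Delta>58/9$, $\mathrm{rate}(\log y)\to\Lambda$.*

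*Proof.* **Characteristics.** By Lemma D.1, $\mu_t=\mu_\Delta$. Solve $du/ds=\kappa(u)$ from $u(0)=0$, and put $f_s=\frac12\kappa R_{u(s)}^2$. Then $f_0=1$ and $d\nu/ds=2q(\nu)$. Regard $\omega$ as a function of $s$.

With $a(t)=h_t(\lambda)$, equation (7) integrates to
$$h_t(f_s)=h_{t_0}(f_{s+t-t_0})+4\int_{t_0}^t\omega(s+t-t')\,a(t')\,dt'. \tag{10}$$
If $h_i$ or $h_j$ vanishes on $[t_0,t]$, equation (8) integrates to
$$y_{ij}(t)=Y_{ij,t_0}(f_{t-t_0},f_{t-t_0})+\int_{t_0}^tk(t-t')\,y_{ij}(t')\,dt', \tag{11}$$
where $k(s)=\mu(f_s)\mu(\lambda^2f_s)+\mu(\lambda f_s)^2>0$.

**The kernel.** Write $\hat k(\theta)=\int_0^\infty e^{-\theta s}k(s)\,ds$. Differentiating $\pi=q(\nu)$ and $\nu=u\pi$ gives
$$\frac\kappa2=1-\frac{\nu q'}q,\qquad \mu(\lambda f_s)=q,\qquad \mu(\lambda^2f_s)=-qq',\qquad \mu(f_s)=\frac\kappa2(1-\nu)-\nu .$$

For $\Delta<2$, we get $\mu(f_s)=(1-\nu)/(1-\Delta\nu/2)\le1$. Hence
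$$\hat k(0)\le\frac12\int_0^1(q-q')\,d\nu\le\frac34 .$$

For $\Delta\ge2$, put $\nu=\alpha x$. Then
$$s=\frac{\alpha x}{2(1-x)},\qquad \frac\kappa2=1+\frac{4s}\alpha,\qquad k(s)\,ds=\Big[1+x+\frac\alpha2(1-6x+x^2)\Big]dx .$$
So (1) is the equation $\hat k(\Lambda)=1$.

Let $\delta=\max(2-\Delta,0)$. Since $d\log\pi/ds=2q'\le-\delta$, the function $e^{\delta s}\omega(s)$ is nonincreasing. On the spectral interval allowed for good states,
$$\|f_s\|_\infty\le C(1+s)e^{-\delta s}. \tag{12}$$
For $\Delta\ge2$ this follows from the formula for $\kappa$. For $\Delta<2$ it follows from $\lambda\ge1/K$ and $u=\nu/\pi$. In particular, $\hat k$ is finite, continuous and strictly decreasing on $(-2\delta,\infty)$.

**Two convolution facts.**

(U) Suppose $a$ is continuous, $a(t)=O(e^{\theta t})$ at $-\infty$ for some $\theta>-\delta$, and $\omega*a=0$. Then $a=0$.

To see this, put $\tilde a=e^{\delta t}a$ and $\tilde\omega=e^{\delta s}\omega$. Differentiation gives $\tilde a=(-\tilde\omega')*\tilde a$. This kernel is nonnegative with mass at most one. It is therefore a strict contraction for the norm $\sup_{t\le t_1}e^{-(\theta+\delta)t}|\tilde a(t)|$, for every $t_1$.

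(G) Suppose $y$ is continuous and positive, $y(t)\ge\int_0^tk(s)y(t-s)\,ds$, and $\hat k(\theta)>1$. Then $\inf_{t\ge0}e^{-\theta t}y(t)>0$.

To see this, choose $t_1$ with $\int_0^{t_1}e^{-\theta s}k>1$. There can be no first time at which $e^{-\theta t}y$ reaches half its minimum on $[0,t_1]$.

**Upper bounds.** By Birkhoff's theorem, $t^{-1}\log y(t)$ tends to the same random limit $\chi$ as $t\to\pm\infty$. The limiting rate is $\mathbb E\chi$.

Suppose $\chi>-2\delta$. By (12), the initial term of (10) vanishes as $t_0\to-\infty$. Since $h_t(f_0)=h_t(1)=0$, fact (U) gives $a=0$. Then (10) gives $h_t(R_u^2)=0$ for all $u$. All moments of $h_t$ vanish, so $h_t=0$.

Equation (11) now gives $y=k*y$ on $\mathbb R$. Fact (G) excludes $\hat k(\chi)>1$. If $\hat k(\chi)<1$, choose $\theta<\chi$ with $\hat k(\theta)<1$. The finite positive number $\sup_{t\le0}e^{-\theta t}y(t)$ is then strictly smaller than itself, which is impossible.

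Thus either $\chi\le-2\delta$ or $\hat k(\chi)=1$. This proves the upper bounds for $y$.

For $\Delta\ge2$, equation (6) bounds the exponential growth rate of $\xi^\top R_u\xi$ by $2b(u)$. This quantity is comparable to $|\xi|^2$ for each fixed $u$, and $b(u)\to-q'(\alpha)=0$. The bound for $\xi$ follows.

**Lower bound.** At $t=0$, our choice of $B_2$ gives $h_2=0$ and $Y_{12}=Y_{22}$. Extend $h_2(\lambda)$ by zero to negative times. Equation (10) and fact (U) show that $h_2=0$ for all $t\ge0$.

Hence $y_{12}$ and $y_{22}$ solve the same Volterra equation (11), so they are equal. Cauchy–Schwarz then gives $y\ge y_{22}$. By Lemma C.1, $y_{22}(0)>0$, and thus $y_{22}$ stays positive. If $\Delta>58/9$, fact (G) gives $\chi\ge\theta$ for every $0\le\theta<\Lambda$. ∎

## F Unlimited depth

By Lemma B.1, $\sup_\ell\mathbb E\Phi_\ell<\infty$. Consider the processes
$$\log y,\qquad \log|\xi|^2,\qquad \phi,\qquad \mathcal V,\qquad \frac1d\sum_{i<\ell}\mathrm{dist}(\mu_i,\mu_\Delta).$$
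By Lemma A.2, their increments have conditional $L^4$ norm at most $C\log(d(2+\Phi))$.

**Lemma F.1.** *Let $Q$ be a fixed linear combination of these processes. Suppose $\mathrm{rate}(Q)\le\theta$ from every state with $\Phi\le d^{12}$, where $\theta$ is fixed. Then, for large $d$,*
$$Q_\ell-Q_0\le(\theta+C/d)\frac\ell d+\mathcal R_\ell,\qquad \Big\|\max_{i\le\ell}|\mathcal R_i|\Big\|_{L^4}\le C_d\sqrt\ell .$$
*The same bound holds, with the same $C_d$, when the process is started at any later layer.*

*Proof.* Lemma B.1 and Jensen's inequality give $\mathbb E\Phi_N^{1/4}\le\frac12\Phi_0^{1/4}+C$. Observe $Q+Nd^{-2}\Phi^{1/4}$ every $N$ layers.

If $\Phi\le d^{12}$, its drift is at most $(\theta+C/d)N/d$. Otherwise its drift is at most
$$O(N\log(d\Phi))-\tfrac12Nd^{-2}\Phi^{1/4}\le-N .$$
Its increments are bounded in $L^4$, so Burkholder's inequality controls the martingale part. The largest fluctuation within a block up to layer $\ell$ has $L^4$ norm at most $C_d\ell^{1/4}$. ∎

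**Proof of Theorem 1.** Lemmas D.1 and E.1 give bounds of the form $\limsup\mathrm{rate}(Q)\le\theta_Q$, under the condition $\mathrm{rate}(\mathcal V)\to0$. They apply to the distance sum, to $\pm\phi$ and to $\log y$. They also apply to $\log|\xi|^2$ when $\Delta\ge2$, and to $-\log y$ when $\Delta>58/9$.

For $\Delta<2$ the condition is automatic, because $-\Phi\le\mathcal V\le1$.

In general, all these rates are bounded, and $\mathrm{rate}(\mathcal V)\ge-o(1)$ uniformly over states with $\Phi\le d^{12}$. A subsequence argument therefore gives, for each $\eta>0$, a constant $C_\eta$ such that
$$\mathrm{rate}(Q-C_\eta\mathcal V)\le\theta_Q+\eta$$
for all such states and all large $d$.

Apply Lemma F.1 to $Q-C_\eta\mathcal V$ from layer $j$, and to $-\mathcal V$ from layer $0$. Since $\mathcal V\le1$, we obtain, for large $d$ and simultaneously for $j\le\ell\le L$,
$$Q_\ell-Q_j\le\theta_Q\frac{\ell-j}d+3\eta\frac Ld+\mathcal R,\qquad \mathbb E|\mathcal R|\le C_dL^{3/4}. \tag{13}$$
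The extra factor $L^{1/4}$ comes from maximizing over $j$. The bound also covers passive vectors started from each coordinate vector at each layer $j$.

Taking $Q$ to be the distance sum and $\pm\phi$ proves the two limits in Theorem 1. For $\Delta<2$, the remaining bound follows from $\phi\le\log\Phi$ and Lemma B.1. ∎

**Proof of Theorem 2.** A weight perturbation $\dot W_j=W_j\Omega$ acts as $\dot X_j=\Omega X_j$. Subtracting a multiple of $X_j$ makes $B_j$ traceless and changes no later layer. It suffices to treat a fixed basis of matrices $\Omega$. If $B_j=0$, it remains zero.

Let $T_{L,\ell}=X_LX_\ell^{-1}$, whose columns are passive vectors started at layer $\ell$. Let $M_\ell$ be the normalizing matrix of that layer. Iterating (2) gives
$$\|\dot X_L\|_F\le C_d\Big(\|T_{L,j}\|+\sum_{\ell=j}^{L-1}\|T_{L,\ell+1}\|\,\|M_\ell^{-1}\|\sqrt{y_\ell}\Big). \tag{14}$$

For $\Delta<2$, we have $\|T_{L,\ell}\|\le d\sqrt{\Phi_\ell}$. By Lemmas E.1 and F.1, the summand with $\ell=j+i$ is at most $C_d\exp(-2ci/d+\mathcal R_i)$, where $\max_{i\le m}|\mathcal R_i|$ has $L^4$ norm at most $C_d\sqrt{m+1}$.

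The sum is thus at most $C_de^{\mathcal S}$, where $\mathcal S=\sup_i(\mathcal R_i-ci/d)_+$. Markov's inequality over dyadic ranges of $i$ gives $\Pr(\mathcal S>x)\le C_d/x^2$. Hence $\mathbb E\log_+\|\dot X_L\|_F\le C_d$, uniformly in $j$ and $L$. ∎

**Proof of Theorem 3.** For $\Delta<2$, the upper bound is Theorem 2. For $\Delta\ge2$, insert (13) for $\log y$ and $\log|\xi|^2$ into (14). This gives
$$\mathbb E\log\|\nabla_{W_0}\mathcal L\|^2\le(\Lambda+C\eta)L/d+C_dL^{3/4}.$$

For the lower bound, $\|X_L\|_F^2=d$ is constant, so $\dot{\mathcal L}=-\operatorname{Tr}(O_L\dot X_LX^{\star\top})$. We claim that every nonzero matrix $A$ satisfies
$$\mathbb E\log|\operatorname{Tr}(OA)|\ge\log\|A\|-C_d .$$
By invariance, take $A$ diagonal with $A_{11}=\|A\|$. Jensen's formula shows that the circular average of $\log|a_1\cos\theta+a_2\sin\theta+a_3|$ is at least $\log(|a_1|/2)$. Apply this to rotations of rows $1,2$ of $O$, and then to rotations of rows $1,3$. The result is the lower bound $\log(\|A\|/4)+\mathbb E\log|O_{11}|$, which proves the claim.

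Since $X^\star$ is invertible, every fixed perturbation direction satisfies
$$\mathbb E\log\|\nabla_{W_0}\mathcal L\|^2\ge\mathbb E\log\|\dot X_L\|_F^2-C_d .$$

If $\Delta>58/9$, choose a direction with $B_0\ne0$. Then $\|\dot X_L\|_F^2\ge y_L/(4d)$, and (13) for $-\log y$ gives the lower bound $(\Lambda-3\eta)L/d-C_dL^{3/4}$.

If $\Delta\le58/9$, choose $\dot X_0=X_0A$, with $A$ skew-symmetric of rank at least $d-1$. Then $B_0=0$ and $\dot X_L=X_LA$. Consequently $\|\dot X_L\|_F^2\ge\lambda_2(G_L)/C_d\ge1/(C_d\Phi_L)$, whose expected logarithm is bounded below uniformly in $L$.

Letting $L\to\infty$, then $d\to\infty$, and finally $\eta\to0$ completes the proof. ∎
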